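# Causal Imputation for Nonlinear SCMs: Sharp Rank and Sample Complexity under Lipschitz Responses and Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

*Causal imputation* asks for the mean outcome of each of $m$ actions in each of $n$ contexts when only a few pairs have been tried. Ribot, Squires and Uhler (2024) showed that a linear structural causal model (SCM) makes this matrix a latent factor model, with a rank that can be as large as the number of variables. We solve the corresponding approximation and estimation problems for nonlinear SCMs.

We assume that the exogenous noise variables are i.i.d. and log-concave, that the outcome of each action is a 1-Lipschitz function of the noise, and that the contexts divide the population into $n$ equally likely classes. The graph, the number of variables, the intervention targets and the classes are otherwise arbitrary. For fixed $k$ and $(\log n)^k\ll r\ll(\log n)^{k+1}$, the worst-case mean squared error of the best rank-$r$ factor model with fixed action effects converges to
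$$\max\Big\{\frac{C_{\mathrm P}}{k+1},\ \frac4{\nu^2}\Big\},$$
where $C_{\mathrm P}$ is the Poincaré constant of the noise and $\nu\in(0,\infty]$ is its exponential tail rate. With Gaussian measurement error and $m\ge n$, the same number is the limiting minimax error of imputation from $r$ experiments per action. A regularized Synthetic Interventions estimator attains it. In this model class, therefore, polylogarithmically many experiments per action give any fixed accuracy if the noise tails are lighter than exponential. Otherwise, observing half of the matrix is not enough.

## 1. Introduction

Predicting the result of an experiment that has not been run requires a reason to believe that different experiments share structure. The most common reason given is that the table of outcomes is close to a low-rank matrix. We ask when causality supports this belief:

> *A large nonlinear system is sorted into contexts according to its state, and is then acted upon. How many latent factors describe the outcomes, and how many experiments reveal them?*

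Drug screening serves as our running example. A context $j\in[n]$ is a cell type, an action $i\in[m]$ is a drug, and $L_{ij}$ is the mean viability score of type-$j$ cells after receiving drug $i$. In the *index-only* setting, the analyst knows nothing about drugs or cell types except their labels, and must fill in $\mathbf L=(L_{ij})$ from a small set of experiments (Squires et al., 2022). A *latent factor model* (LFM) with fixed action effects posits that $L_{ij}\approx\alpha_i+\langle \mathbf u_i,\mathbf v_j\rangle$ with $\mathbf u_i,\mathbf v_j\in\mathbb R^r$.

Ribot, Squires and Uhler (2024) gave LFMs a causal foundation. They expressed $L_{ij}$ as a counterfactual, obtained by conditioning an SCM on the context and then intervening. They proved that a linear SCM on $q$ variables yields an LFM with $r=q$. This leaves three questions.

First, a cell has far more genes than there are cell types in a screen, so a rank of $q$ says nothing. Their remedy requires Gaussian noise and a small, common set of context markers. Second, their nonlinear examples have ranks that grow with the degree or are unbounded, which led them to suggest that linear or low-degree polynomial mechanisms may be required. Third, they left the sample complexity of the noisy problem open.

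We address all three for SCMs with Lipschitz responses and i.i.d. log-concave noise, measuring error in mean square. The argument rests on the asymmetry in their model. An action may rewrite any part of the system, but a context only *conditions* it, and a label with $n$ values carries at most $\log n$ nats about the noise. We show that $\log n$ then takes the place of the dimension, provided that the noise tails are lighter than exponential.

**Organization of the paper and contributions.** Section 2 covers related work and Section 3 defines the model class and the estimator. Section 4 contains the results, which are proved in Appendix A.

- Theorem 1 determines, with the exact constant, the limiting worst-case error of LFMs and the limiting minimax error of imputation. It covers every rank or budget strictly between consecutive integer powers of $\log n$.
- Theorem 2 constructs context factors that serve every Lipschitz action at once. Their number does not depend on $q$, $m$ or the graph.
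- Theorem 3 shows that regularized Synthetic Interventions, with randomly chosen anchors, competes with the best LFM with leading constant one. It needs only a fourth-moment bound on the outcomes.
- Corollary 5 characterizes the log-concave noise laws for which uniformly accurate imputation is possible. Proposition 6 gives finite-sample bounds for Gaussian noise.

## 2. Related Work

**Justifications of Low Rank.** Abadie, Agarwal and Shah (2025) also connect nonlinear causal models to LFMs. Building on Xu (2018), they take outcomes to be Hölder functions of a latent variable in $[0,1)^q$. In the Lipschitz case, entrywise error $\delta$ costs rank of order $\delta^{-q}$. Xiang et al. (2021) obtain minimax completion rates, up to logarithms, for such models with fixed latent dimension.

Udell and Townsend (2019) prove logarithmic rank bounds for analytic latent variable models. Budzinskiy (2024) shows that their constants grow rapidly with the dimension, and obtains dimension-free bounds for special forms such as functions of an inner product. These approximation results are entrywise, which is stronger than our mean-square criterion. In exchange, we allow arbitrary Lipschitz responses in arbitrary dimension.

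**Synthetic Interventions.** The guarantees of Agarwal, Shah and Shen (2020) use a factor model together with span inclusion and spectral conditions. Ridge versions of synthetic control appear in Amjad et al. (2018) and Ben-Michael et al. (2021), and Chen (2023) proves model-free regret bounds against fixed donor weights. Our estimator is also a regularized skeleton decomposition, which Chiu and Demanet (2013) analyze under incoherence. Our analysis applies the classical leave-one-out argument for least squares (e.g., Forster and Warmuth, 2002) to the rows and then to the columns.

**Learning in High Dimension.** The closest work in technique is that of Bizeul and Klartag (2025), who study regression of Lipschitz functions of an observed log-concave vector in $\mathbb R^d$. They prove entropy lower bounds of the form $d^{c/\delta^2}$. Like theirs, our lower bound turns random multilinear polynomials into Lipschitz functions. We need a conversion that loses no constant factor. Adcock et al. (2024) study Lipschitz operators under Gaussian measures, and Ghorbani et al. (2021) found staircase learning curves at sample sizes $d^k$ for kernel methods.

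In these works the covariates are available, and their dimension or covariance governs the error. Here they are hidden and their dimension is unrestricted. The tool that removes the dimension is the level-$k$ inequality (O'Donnell, 2014), combined with a trace count of eigenvalues in the spirit of Arora, Barak and Steurer (2015).

## 3. Background and Setup

### 3.1 Background

Let $\mu$ be a *log-concave* law on $\mathbb R$, meaning that it has a density $e^{-V}$ with $V:\mathbb R\to(-\infty,\infty]$ convex. Write $\mathcal D(\varphi)=\int\varphi'^2\,d\mu$. Two constants of $\mu$ will matter.

- The *Poincaré constant* $C_{\mathrm P}$ is the least number with $\operatorname{Var}_\mu\varphi\le C_{\mathrm P}\mathcal D(\varphi)$ for all Lipschitz $\varphi$. It is finite. By truncation and mollification, testing on $C_c^\infty(\mathbb R)$ gives the same constant.
- The *tail rate* is $\nu=\min(\nu_+,\nu_-)$, where $\nu_\pm=\lim_{x\to\infty}V(\pm x)/x\in(0,\infty]$. Both tails are lighter than every exponential exactly when $\nu=\infty$.

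For integers $k\ge0$, put
$$e_k=\max\{C_{\mathrm P}/(k+1),\ 4/\nu^2\}.$$
We write $x_n\ll y_n$ for $x_n/y_n\to0$, and $\operatorname{clip}_B(x)=\max(-B,\min(B,x))$.

### 3.2 A Nonlinear Model Class for Causal Prediction

We use the counterfactual model of Ribot et al. (2024) with a scalar outcome. An acyclic SCM generates a state $\mathbf Z$ from exogenous noise. The context $I_C\in[n]$ is any measurable function of $\mathbf Z$, with $p_j=\mathbb P(I_C=j)>0$. Action $i$ replaces the mechanisms of any set of nodes, and the remaining nodes keep their noise.

Let $\varepsilon\in\mathbb R^q$ collect all noise variables, including any that the interventions introduce. The counterfactual outcome of action $i$ is a function $f_i(\varepsilon)$, which we call its *response*. Then
$$L_{ij}=\mathbb E\big(f_i(\varepsilon)\mid I_C=j\big),\qquad \alpha_i=\sum_jp_jL_{ij}=\mathbb Ef_i(\varepsilon).$$

**Assumption 1.** The coordinates of $\varepsilon$ are i.i.d. with a log-concave law $\mu$.

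**Assumption 2.** Every response $f_i$ is 1-Lipschitz for the Euclidean norm.

We call a model satisfying both assumptions *stable*. Other Lipschitz constants are handled by rescaling the outcome.

**Example.** Suppose that, under each action, every node has its own noise variable and a mechanism $g_l$ satisfying
$$|g_l(z,e)-g_l(z',e')|\le\sum_{l'\in\operatorname{pa}(l)}\Gamma_{ll'}|z_{l'}-z'_{l'}|+|e-e'|.$$
Iterating along the graph gives $|\Delta\mathbf Z|\le(I-\Gamma)^{-1}|\Delta\varepsilon|$ coordinatewise. The Lipschitz constant of the response is thus at most the Euclidean norm of the outcome's row of $(I-\Gamma)^{-1}$. If the rows of $\Gamma$ sum to at most $\rho<1$, it is at most $1/(1-\rho)$, whatever the size and depth of the graph.

An *experiment* at $(i,j)$ draws a new $\varepsilon$ conditionally on $I_C=j$ and returns $Y_{ij}=f_i(\varepsilon)+\sigma\xi$, with an independent $\xi\sim\mathcal N(0,1)$. We measure error by
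$$\|\mathbf M\|_{\rm av}^2=\frac1m\sum_{i,j}p_jM_{ij}^2,$$
which is the ordinary mean square when the contexts are equally likely. The error of the best rank-$r$ LFM with fixed action effects is
$$\Delta_r(\mathbf L)=\min_{\operatorname{rank}\mathbf M\le r}\|\mathbf L-\alpha\mathbf 1^\top-\mathbf M\|_{\rm av}^2 .$$
For fixed $\mu$ and $\sigma$, we study
$$\Delta(n,r)=\sup\Delta_r(\mathbf L),\qquad R(m,n,N)=\inf_{\hat{\mathbf L}}\ \sup\ \mathbb E\|\hat{\mathbf L}-\mathbf L\|_{\rm av}^2 .$$
Both suprema range over stable models with $n$ equally likely contexts and any number of variables. The first allows any number of actions, and the second has $m$ actions. The infimum ranges over all procedures that perform at most $Nm$ experiments, chosen adaptively and possibly at random.

### 3.3 Synthetic Interventions

Draw $a$ *anchor actions* uniformly from $[m]$ and $2a$ *anchor contexts* from $(p_j)$, all independently. Append them to the table as extra rows and columns, and run one experiment in every added cell. Nothing else is observed. This is a version of the block pattern used in the experiments of Ribot et al. (2024). It costs $an+2am+2a^2$ experiments, which is at most $5am$ when $a,n\le m$.

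Given $B,\lambda>0$, the estimator has three steps.

1. For each row $u$, let $\hat\alpha_u$ be its mean over the first $a$ anchor contexts.
2. Replace each other observation by $W_{uv}=\operatorname{clip}_B(Y_{uv}-\hat\alpha_u)$.
3. Let $\mathbf D$ be the block of $W$ on the anchor actions and the last $a$ anchor contexts. Let $\mathbf x_i$ be row $i$ on those contexts, and let $\mathbf y_j$ be column $j$ on the anchor actions. Return
$$\hat L^{\rm SI}_{ij}=\hat\alpha_i+\mathbf x_i^\top(\mathbf D^\top\mathbf D+\lambda I)^{-1}\mathbf D^\top\mathbf y_j .$$

Apart from clipping, sample splitting and the ridge penalty, this is the variant of Synthetic Interventions (SI) proposed by Ribot et al. (2024), which first removes the mean over contexts.

## 4. Theoretical Results

**Theorem 1.** *Fix a log-concave law $\mu$, a number $\sigma>0$ and an integer $k\ge0$. Let $n\to\infty$ with $m\ge n$, and let the integers $r$ and $N$ satisfy*
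$$(\log n)^k\ll r,\,N\ll(\log n)^{k+1}.$$
*Then*
$$\Delta(n,r)\to e_k\qquad\text{and}\qquad R(m,n,N)\to e_k .$$
*The estimator $\hat{\mathbf L}^{\rm SI}$, suitably tuned, attains the second limit. The lower bound on $R$ also holds for procedures that know the graph and the definition of the contexts, and that observe $\varepsilon$ in every experiment.*

*Proof sketch.* Up to squared error close to $e_k$, a Lipschitz response is a polynomial of degree $k$ in bounded features of the individual noise variables. Such polynomials have light tails, so conditioning on an event of probability $1/n$ moves their means by only $O((\log n)^{k/2})$ standard deviations. Summing squares over contexts bounds a trace, which yields rank $O((\log n)^k)$. A leave-one-out argument transfers this bound to SI.

For the lower bound, let the contexts record almost $\log n$ markers, and let each action be a random polynomial of degree $k+1$ in them. Its slope concentrates, so it is close to a Lipschitz function with the sharp constant. It also has too many coefficients to learn. With exponential tails, the contexts can instead record which few of many markers are extreme, and this gives the term $4/\nu^2$. ∎

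| Noise | $C_{\mathrm P}$ | $\nu$ | Limiting error $e_k$ |
|---|---|---|---|
| Standard Gaussian | $1$ | $\infty$ | $1/(k+1)$ |
| Uniform on $[0,1]$ | $1/\pi^2$ | $\infty$ | $1/(\pi^2(k+1))$ |
| Standard Laplace | $4$ | $1$ | $4$ |

**Table 1: Three instances of Theorem 1.** The mean over contexts alone has worst-case error $C_{\mathrm P}+o(1)$. Under Laplace noise, no polylogarithmic budget improves on it.

The two limits in Theorem 1 agree. In the worst case over this class, an index-only linear method is therefore asymptotically as good as any nonlinear method, even one that measures the full state of every cell.

### 4.1 Stable SCMs Are Approximate Factor Models

The upper bound holds for each action separately and for arbitrary context probabilities.

**Theorem 2.** *Let Assumption 1 hold, and fix $k\ge0$ and $\eta>0$. There is a constant $K=K(\mu,k,\eta)$ with the following property. For all $q$, $n\ge2$, $r\ge0$ and every context variable $I_C$, there are $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^r$ such that every 1-Lipschitz $f$ satisfies*
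$$\min_{\mathbf u\in\mathbb R^r}\sum_jp_j\Big(\mathbb E(f\mid I_C=j)-\mathbb Ef-\langle\mathbf u,\mathbf v_j\rangle\Big)^2\le e_k+\eta+\frac{K(\log n)^k}{r+1}.\tag{1}$$

The factors $\mathbf v_j$ are chosen before the actions. They apply to drugs not yet tested, and to every Lipschitz coordinate of a vector-valued outcome.

Actions and contexts cannot exchange roles here. Take Gaussian noise and $f_i=\varepsilon_i$ for $i\le m$, and let $I_C$ record the signs of $\varepsilon_1,\dots,\varepsilon_m$. The rows of $\mathbf L$ are orthogonal and $\Delta_r(\mathbf L)=\frac2\pi(1-r/m)$ for $r\le m$. So the required rank can be linear in the number of actions.

### 4.2 Synthetic Interventions Competes with Every Factor Model

The next result does not use an SCM. Experiments are independent, and an experiment at $(i,j)$ may have any law with mean $L_{ij}$.

**Theorem 3.** *Let $I$ be uniform on $[m]$ and let $J\sim(p_j)$ be independent of $I$. Suppose that $\mathbb E(Y_{IJ}-\alpha_I)^4\le\kappa^4$. For $\delta\in(0,1]$, set $B=\kappa/\delta$ and $\lambda=\kappa^2(a+1)/\delta^3$. Then, for every $r\ge1$,*
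$$\mathbb E\|\hat{\mathbf L}^{\rm SI}-\mathbf L\|_{\rm av}^2\le\Delta_r(\mathbf L)+C\kappa^2\Big(\delta+\frac r{a\delta^3}\Big),$$
*where $C$ is universal. Every stable model satisfies the hypothesis with $\kappa=2(\sqrt{C_{\mathrm P}}+\sigma)$.*

For $r\le a$, the choice $\delta=(r/a)^{1/4}$ gives excess error $O(\kappa^2(r/a)^{1/4})$. No span inclusion, incoherence or spectral gap is assumed.

### 4.3 The Role of the Noise

An exponential tail obstructs imputation far beyond polylogarithmic budgets.

**Proposition 4.** *Let $\mu$ be log-concave with $\nu<\infty$, and let $n\ge2$. Then $R(m,n,N)\ge1/(4\nu^2)$ whenever $N\le n/2$, and $\Delta(n,r)\ge1/(4\nu^2)$ whenever $r+1\le n/2$.*

Since $R$ is nonincreasing in $N$, Theorem 1 and Proposition 4 give a dichotomy.

**Corollary 5.** *For log-concave $\mu$ and $\sigma>0$, the following are equivalent.*

1. *The tails of $\mu$ are lighter than exponential, that is, $\nu=\infty$.*
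2. *For each $\delta>0$ there is $k$ such that $R(n,n,\lceil(\log n)^k\rceil)\le\delta$ for all large $n$.*
3. *$R(n,n,\lfloor n/2\rfloor)\to0$.*

For Gaussian noise the bounds are explicit, and $k$ may grow with $n$.

**Proposition 6.** *Let $\mu=\mathcal N(0,1)$, let $1\le k\le\log n$, and put $T_k=(2e\log n/k)^k$.*

*(a) The right side of (1) may be replaced by $\frac1{k+1}+\frac{T_k}{r+1}$. With the same factors, every polynomial $f$ of degree at most $k$ has error at most $T_k\operatorname{Var}(f)/(r+1)$.*

*(b) If $a\ge T_k$, then SI with $\delta=(T_k/a)^{1/5}$ has error at most $\frac1{k+1}+C(1+\sigma^2)(T_k/a)^{1/5}$ on every stable model, where $C$ is universal.*

*(c) For fixed $\beta\in(0,1)$ and $m\ge n\to\infty$, we have $R(m,n,\lfloor n^\beta\rfloor)=\Theta(1/\log n)$.*

For linear Gaussian SCMs, part (a) replaces the exact rank $q$ by rank $O(\delta^{-1}\log n)$ at error $\delta\operatorname{Var}(f_i)$, with no assumption on context markers. It also covers polynomial responses when different actions target different nodes. This gives an approximate answer to a question in Appendix E of Ribot et al. (2024).

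## 5. Discussion

For Lipschitz responses and i.i.d. log-concave noise, approximate factor structure needs neither linear mechanisms nor a small state space. It follows from the fact that contexts are conditioning events, and it holds at every accuracy exactly when the noise tails are lighter than exponential. The same fact explains why removing an action effect and regressing across contexts is asymptotically minimax optimal.

**Limitations and Future Work.** Theorem 1 is asymptotic in $\log n$ and concerns the worst case. For the 568 cell lines in the PRISM data studied by Ribot et al., $T_1\approx34$, $T_2\approx297$ and $T_3>n$, so our explicit bounds are informative only for the first two degrees. We report no experiments.

Our contexts must partition the population. Conditioning on arbitrarily chosen exact values of continuous markers is not covered. The errors are averages over contexts, the SI guarantee requires random anchors, and the lower bound on $R$ in Theorem 1 uses $\sigma>0$. We have not determined the limit in the transition windows $N\asymp(\log n)^k$. It would also be useful to know how much the errors fall when the graph has bounded degree and each action has few targets.

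## Appendix A. Proofs

**Notation.** An unmarked norm $\|\cdot\|$ of a function or random variable is its $L^2$ norm, and $|\cdot|$ is the Euclidean norm. We write $P=\mathbb E(\cdot\mid I_C)$. We use four standard facts.

- **(F1)** A log-concave law on $\mathbb R$ has Poincaré constant at most 12 times its variance (Bobkov, 1999). The Poincaré inequality passes from $\mu$ to $\mu^{\otimes q}$ with the same constant.
- **(F2)** Take independent finite-valued variables whose atoms all have probability at least $1/b$. If $g$ is a sum of functions of at most $k$ of them, then $\|g\|_s\le(bs)^{k/2}\|g\|_2$ for $s\ge2$. The same holds with $b=1$ for polynomials of degree at most $k$ in standard Gaussians (O'Donnell, 2014, Chapters 9–11).
- **(F3)** If $\theta$ is standard Gaussian in $\mathbb R^M$ and the mutual information between $\theta$ and $\hat\theta$ is at most $\mathcal I$ nats, then $\mathbb E|\hat\theta-\theta|^2\ge Me^{-2\mathcal I/M}$ (Cover and Thomas, 2006, Chapter 10).
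- **(F4)** For fixed $k$, a $k$-linear form on $\mathbb R^d$ with i.i.d. standard Gaussian coefficients has supremum $O_{\mathbb P}(\sqrt d)$ over unit vectors (Tomioka and Suzuki, 2014).

### A.1 Approximation by Factor Models

**Lemma 7.** *Let $\mathcal P\subset L^2(\mu^{\otimes q})$ be a finite-dimensional subspace on which $\|g\|_s\le A\|g\|$, for some $s\ge2$. For each $r\ge0$ there is a space $\mathcal V$ of functions of $I_C$, of dimension at most $r$, such that the orthogonal projection $Q=P-\operatorname{Proj}_{\mathcal V}$ satisfies*
$$\|Qg\|^2\le\frac{A^2n^{2/s}}{r+1}\|g\|^2\qquad(g\in\mathcal P).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal P$. The functions $\chi_j=p_j^{-1/2}\mathbb 1\{I_C=j\}$ form an orthonormal basis of the range of $P$. By Hölder's inequality,
$$\|\Pi\chi_j\|=\sup_{g\in\mathcal P,\ \|g\|\le1}\langle g,\chi_j\rangle\le A\,p_j^{1/2-1/s}.$$
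By concavity,
$$\operatorname{tr}(P\Pi P)=\sum_j\|\Pi\chi_j\|^2\le A^2\sum_jp_j^{1-2/s}\le A^2n^{2/s}.$$
If $r\ge n$, let $\mathcal V$ be the range of $P$, so that $Q=0$. Otherwise, let $\mathcal V$ be spanned by the top $r$ eigenvectors of $P\Pi P$ on that range. Then $\|Q\Pi\|_{\rm op}^2=\|Q\Pi Q\|_{\rm op}$ is the $(r+1)$-st eigenvalue, which is at most the trace divided by $r+1$. ∎

**Lemma 8.** *For every $C>4/\nu^2$ there is a finite-dimensional space $H\subset L^2(\mu)$ of mean-zero functions such that every Lipschitz $\varphi$ satisfies*
$$\mathcal D(\varphi)\ge\frac{\|P_1\varphi\|^2}{C_{\mathrm P}}+\frac{\|P_2\varphi\|^2}{C}.\tag{2}$$
*Here $P_0$ and $P_1$ are the orthogonal projections onto the constants and onto $H$, and $P_2=I-P_0-P_1$.*

*Proof.* Choose $C'\in(4/\nu^2,C)$. We first find a partition of the support into finitely many intervals such that
$$\operatorname{dist}(\varphi,\mathcal S)^2\le C'\mathcal D(\varphi)\qquad(\varphi\in C_c^\infty(\mathbb R)),\tag{3}$$
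where $\mathcal S$ is the space of functions that are constant on each interval.

If the support is unbounded to the right, then $V'$ increases to $\nu_+$. Choose $T$ with $V'\ge2/\sqrt{C'}$ on $(T,\infty)$. For $\psi=\varphi-\varphi(T)$, integration by parts gives
$$\frac2{\sqrt{C'}}\int_T^\infty\psi^2\,d\mu\le\int_T^\infty\psi^2V'\,d\mu=2\int_T^\infty\psi\psi'\,d\mu .$$
By Cauchy–Schwarz, $\int_T^\infty\psi^2d\mu\le C'\int_T^\infty\varphi'^2d\mu$. Treat an unbounded left tail in the same way. Divide the remaining bounded interval into pieces of length $w$ with $3w^2\le C'$. The conditional law on each piece is log-concave with variance at most $w^2/4$, so (F1) bounds its Poincaré constant by $C'$. Summing over all intervals proves (3).

The density of $\mu$ is positive and continuous in the interior of its support, so the form $\mathcal D$ on $C_c^\infty(\mathbb R)$ is closable in $L^2(\mu)$. The domain of its closure contains the Lipschitz functions, and (3) extends to that domain. Let $\mathcal L$ be the associated nonnegative self-adjoint operator.

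The spectral subspace of $\mathcal L$ for $[0,1/C]$ is finite-dimensional. Otherwise it would contain a nonzero $\varphi\perp\mathcal S$, and (3) would give $\|\varphi\|^2\le(C'/C)\|\varphi\|^2$. By the Poincaré inequality, the kernel of $\mathcal L$ consists of the constants and the remaining spectrum lies in $[1/C_{\mathrm P},\infty)$. Taking $H$ to be the spectral subspace for $(0,1/C]$ gives (2). ∎

**Proof of Theorem 2.** Fix $C>4/\nu^2$ and $\tau\in(0,1)$, and take $H$ from Lemma 8. For a word $w\in\{0,1,2\}^q$, put $f_w=(P_{w_1}\otimes\dots\otimes P_{w_q})f$. Let $n_1(w)$ and $n_2(w)$ count the letters 1 and 2. Applying (2) in each coordinate and summing gives
$$\sum_w\Big(\frac{n_1(w)}{C_{\mathrm P}}+\frac{n_2(w)}C\Big)\|f_w\|^2\le\mathbb E|\nabla f|^2\le1 .$$
Write $f-\mathbb Ef=g+h$, where $g$ collects the words with $n_2=0$ and $1\le n_1\le k$. Every word in $h$ has $n_2\ge1$ or $n_1\ge k+1$. Hence
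$$\|g\|^2\le C_{\mathrm P},\qquad\|h\|^2\le\max\{C_{\mathrm P}/(k+1),\,C\}.$$

Next we replace $g$ by a function of finite-valued variables. Step functions are dense in $L^2(\mu)$ and $H$ is finite-dimensional. So there is a finite partition of $\mathbb R$ into bins of positive mass whose conditional expectation $E$ satisfies $\langle\varphi,E\varphi\rangle\ge(1-\tau)\|\varphi\|^2$ on $H$. Let $1/b$ be the least mass of a bin, and put $\bar g=E^{\otimes q}g$.

We have $g=\sum_{1\le|S|\le k}g_S$ with $g_S\in H^{\otimes S}$. Since $E$ preserves constants and means, $E^{\otimes q}g_S\perp g_{S'}$ for $S\ne S'$. Taking tensor powers of the inequality on $H$ gives $\langle g_S,E^{\otimes q}g_S\rangle\ge(1-\tau)^{|S|}\|g_S\|^2$. Therefore
$$\|g-\bar g\|^2=\|g\|^2-\langle g,\bar g\rangle\le k\tau C_{\mathrm P}.$$

Let $\mathcal P$ be the space of sums of functions of at most $k$ bin labels. It contains $\bar g$ and does not depend on $f$. Apply Lemma 7 and (F2) with $s=3\log n\ge2$. Since $n^{2/s}\le2$,
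$$\|Q(f-\mathbb Ef)\|\le\sqrt{\max\{C_{\mathrm P}/(k+1),C\}}+\sqrt{k\tau C_{\mathrm P}}+\sqrt{\frac{2C_{\mathrm P}(3b\log n)^k}{r+1}} .$$
Let $\mathbf v_j$ list the values at $j$ of a basis of $\mathcal V$, padded with zeros. The left side of (1) is then $\|Q(f-\mathbb Ef)\|^2$. Choose $C$ and $\tau$ so that the first two terms sum to at most $\sqrt{e_k+\eta/2}$. The inequality $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$, with $t$ small, gives (1). ∎

### A.2 The Analysis of Synthetic Interventions

**Lemma 9.** *Let $\mathbf W$ be an $(a+1)\times(a+1)$ matrix with entries in $[-B,B]$, and put $\delta=(a+1)B^2/\lambda$. Let $\hat W_{uv}$ be the prediction at row $u$ from the ridge regression of column $v$ on the other columns, fitted on the other rows with penalty $\lambda$. Then every $\mathbf M$ of rank at most $r$ satisfies*
$$\sum_{u,v}(W_{uv}-\hat W_{uv})^2\le(1+\delta)^3\big(\|\mathbf W-\mathbf M\|_F^2+\lambda r\big).$$

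*Proof.* Fix $v$. Let $\mathbf w$ be column $v$, and let $\mathbf X$ be the matrix of the other columns, with rows $\mathbf x_u$. Let $\hat\beta$ be the ridge fit on all rows. The Sherman–Morrison formula gives
$$W_{uv}-\hat W_{uv}=\big(1+\mathbf x_u^\top(\mathbf X_{-u}^\top\mathbf X_{-u}+\lambda I)^{-1}\mathbf x_u\big)\,(w_u-\mathbf x_u^\top\hat\beta),$$
where $\mathbf X_{-u}$ omits row $u$. The first factor lies in $[1,1+\delta]$. Thus
$$\sum_u(W_{uv}-\hat W_{uv})^2\le(1+\delta)^2\min_\beta\big(|\mathbf w-\mathbf X\beta|^2+\lambda|\beta|^2\big)=(1+\delta)^2\lambda\gamma,$$
where $\gamma=\mathbf w^\top(\mathbf X\mathbf X^\top+\lambda I)^{-1}\mathbf w\le\delta$.

Since $\mathbf W\mathbf W^\top=\mathbf X\mathbf X^\top+\mathbf w\mathbf w^\top$, the same formula gives
$$\gamma=(1+\gamma)\,\mathbf w^\top(\mathbf W\mathbf W^\top+\lambda I)^{-1}\mathbf w.$$
Now sum over $v$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathbf W$. The total is at most
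$$(1+\delta)^3\sum_l\frac{\lambda s_l^2}{s_l^2+\lambda}\le(1+\delta)^3\Big(\lambda r+\sum_{l>r}s_l^2\Big).$$
The Eckart–Young theorem finishes the proof. ∎

**Proof of Theorem 3.** Rescale so that $\kappa=1$. Let $(I_0,J_0)$ be a random target, distributed as $(I,J)$ and independent of the data. Let $I_1,\dots,I_a$ be the anchor actions, and let $J_1,\dots,J_a$ be the last $a$ anchor contexts. For the analysis, add an independent experiment $Y_{00}$ at the target. This completes arrays $X_{uv}=Y_{uv}-\hat\alpha_u$ and $W_{uv}=\operatorname{clip}_BX_{uv}$, for $0\le u,v\le a$. Their laws are invariant under separate permutations of the rows and of the columns.

Put $\omega^2=\mathbb E(Y_{00}-L_{I_0J_0})^2$. The estimator does not use $Y_{00}$, and $X_{00}-\hat W_{00}=Y_{00}-\hat L^{\rm SI}_{I_0J_0}$. Hence
$$\|X_{00}-\hat W_{00}\|^2=\omega^2+\mathbb E\|\hat{\mathbf L}^{\rm SI}-\mathbf L\|_{\rm av}^2.\tag{4}$$

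Let $\mathbf M$ attain $\Delta_r(\mathbf L)$. Put $A=\omega^2+\Delta_r(\mathbf L)$ and $t=r/(a\delta^3)\ge1/a$. Note that $A\le\mathbb E(Y_{00}-\alpha_{I_0})^2\le1$. In the decomposition
$$X_{00}-M_{I_0J_0}=(Y_{00}-L_{I_0J_0})+(L_{I_0J_0}-\alpha_{I_0}-M_{I_0J_0})-(\hat\alpha_0-\alpha_{I_0}),$$
the first and third terms are independent and centered given $(I_0,J_0)$. The third has second moment at most $1/a$. So $\|X_{00}-M_{I_0J_0}\|^2\le A+t$.

Minkowski's inequality gives $\|X_{00}\|_4\le2$. Since $|x-\operatorname{clip}_Bx|\le x^2/(4B)$, we get $\|X_{00}-W_{00}\|\le\delta$.

Apply Lemma 9 with the matrix $(M_{I_uJ_v})$, which has rank at most $r$. Take expectations and divide by $(a+1)^2$. By permutation invariance and the triangle inequality,
$$\|X_{00}-\hat W_{00}\|\le\delta+(1+\delta)^{3/2}\Big(\big(\sqrt{A+t}+\delta\big)^2+t\Big)^{1/2}.$$
As $A,\delta\le1$, the square of the right side is at most $A+C(\delta+t)$. Comparing with (4) proves the bound.

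In a stable model, let $X=f_i(\varepsilon)-\alpha_i$. By (F1), $\mathbb EX^2\le C_{\mathrm P}$ and $\operatorname{Var}(X^2)\le4C_{\mathrm P}\mathbb EX^2$, so $\mathbb EX^4\le5C_{\mathrm P}^2$. Drawing $J$ and then $\varepsilon$ given $I_C=J$ yields $\varepsilon\sim\mu^{\otimes q}$. Therefore $\|Y_{IJ}-\alpha_I\|_4\le2(\sqrt{C_{\mathrm P}}+\sigma)$. ∎

### A.3 A Family of Hard Models

Both terms of $e_k$ come from one construction.

**Lemma 10.** *Fix $k\ge1$ and $\sigma>0$. For each $n$, choose an integer $d$, a finite partition $\mathcal B$ of $\mathbb R$, and a function $\varphi\in C^2(\mathbb R)$ with mean 0 and variance 1 under $\mu$. Let $K$ bound $|\varphi|$, $|\varphi'|$ and $|\varphi''|$. Write $E_{\mathcal B}$ for conditional expectation on $\mathcal B$, and $\operatorname{Ent}(\mathcal B)$ for its Shannon entropy under $\mu$. Suppose that, as $n\to\infty$,*

1. *$\mathcal D(\varphi)\to D_0\in(0,\infty)$ and $\|\varphi-E_{\mathcal B}\varphi\|\to0$;*
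2. *$d\to\infty$ and $K^2(\log d)/d\to0$, and $K$ is bounded if $k\ge2$;*
3. *$d\operatorname{Ent}(\mathcal B)\ll\log n$;*
4. *$N\ll d^k$.*

*Then $\liminf R(m,n,N)\ge1/(kD_0)$ for every sequence $m$. This holds even with the extra information described in Theorem 1.*

*Proof.* Index $x\in\mathbb R^{kd}$ by $(t,l)\in[k]\times[d]$, and put $w_t(x)=d^{-1/2}(\varphi(x_{t,l}))_{l\le d}$. For a tensor $\theta$ with i.i.d. standard Gaussian entries, define
$$G_\theta(x)=\theta\big(w_1(x),\dots,w_k(x)\big)=d^{-k/2}\sum_{l_1,\dots,l_k}\theta_{l_1\dots l_k}\prod_{t=1}^k\varphi(x_{t,l_t}).$$
The $d^k$ products are orthonormal in $L^2(\mu^{\otimes kd})$.

In Steps 1 and 2, norms and probabilities refer to independent $\theta$ and $\varepsilon\sim\mu^{\otimes kd}$, and $G=G_\theta(\varepsilon)$. Each $|w_t(\varepsilon)|^2$ has mean 1 and variance at most $K^2/d\to0$. Hence
$$\mathbb EG^2=1,\qquad\mathbb EG^4=3\prod_t\mathbb E|w_t(\varepsilon)|^4\to3 .$$

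*Step 1: a Lipschitz version of $G_\theta$.* Fix $A>\sqrt{kD_0}$ and $B>1$. Set
$$F_\theta(x)=\inf_y\big\{\operatorname{clip}_BG_\theta(y)+A|x-y|\big\}.$$
This function is $A$-Lipschitz and bounded by $B$ in absolute value. We claim that $F:=F_\theta(\varepsilon)$ equals $\operatorname{clip}_BG$ with probability tending to one. Points $y$ farther than $2B/A$ from $\varepsilon$ cannot lower the infimum. So it suffices to show that, with probability tending to one,
$$|G_\theta(\varepsilon+h)-G_\theta(\varepsilon)|\le A|h|\qquad\text{for all }|h|\le2B/A.\tag{5}$$

Let $g_t\in\mathbb R^d$ be obtained by contracting $\theta$ with all $w_{t'}(\varepsilon)$, $t'\ne t$. Given $\varepsilon$, its coordinates are i.i.d. centered Gaussians with variance $\prod_{t'\ne t}|w_{t'}(\varepsilon)|^2$. We may thus write $g_t=(1+o_{\mathbb P}(1))z_t$, where $z_t$ is standard Gaussian and independent of $\varepsilon$. In particular, $\max_{t,l}|g_{t,l}|=O_{\mathbb P}(\sqrt{\log d})$.

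The partial derivatives of $G_\theta$ at $\varepsilon$ are $d^{-1/2}g_{t,l}\varphi'(\varepsilon_{t,l})$. The average $d^{-1}\sum_lz_{t,l}^2\varphi'(\varepsilon_{t,l})^2$ has mean $\mathcal D(\varphi)$ and variance at most $3K^2\mathcal D(\varphi)/d\to0$. Therefore
$$|\nabla G_\theta(\varepsilon)|^2\to kD_0\quad\text{in probability}.\tag{6}$$

Put $\zeta_t=w_t(\varepsilon+h)-w_t(\varepsilon)$, so that $|\zeta_t|\le K|h|/\sqrt d$. By multilinearity, the increment of $G_\theta$ is $\sum_t\langle g_t,\zeta_t\rangle$ plus terms containing at least two of the $\zeta_t$. Taylor's theorem gives
$$\Big|\sum_t\langle g_t,\zeta_t\rangle-\langle\nabla G_\theta(\varepsilon),h\rangle\Big|\le\frac K{\sqrt d}\max_{t,l}|g_{t,l}|\,|h|^2=o_{\mathbb P}(1)|h|^2 .$$
The other terms occur only for $k\ge2$, when $K$ is bounded. By (F4), they total $O_{\mathbb P}(\sqrt d)\,|h|^2/d$. Both estimates are uniform in $|h|\le2B/A$. Together with (6), they prove (5).

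Since $F$ and $\operatorname{clip}_BG$ are bounded, the claim gives, for large $n$,
$$\|F-G\|\le\|G-\operatorname{clip}_BG\|+o(1)\le\frac{\sqrt{\mathbb EG^4}}{4B}+o(1)\le\frac1B .$$

*Step 2: the contexts.* The product partition $\mathcal B^{kd}$ has entropy $o(\log n)$. Call one of its boxes *heavy* if it has mass at least $n^{-1/2}$. There are at most $\sqrt n$ heavy boxes. By Markov's inequality applied to $\log(1/\text{mass})$, the other boxes have total mass $o(1)$.

Cut from each heavy box as many disjoint sets of mass $1/n$ as possible. This can be done because $\mu$ has no atoms. What remains of $\mathbb R^{kd}$ is a set $U$ of mass $o(1)$, which we also cut into sets of mass $1/n$. These $n$ sets define $I_C$. They do not depend on $\theta$.

Let $\bar G$ be the conditional expectation of $G$ given $\theta$ and the box. Then $\|G-\bar G\|^2=1-\|E_{\mathcal B}\varphi\|^{2k}\to0$. For fixed $\theta$, the function $\bar G\mathbb 1_{U^c}$ depends only on $I_C$. Using the fourth-moment bound,
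$$\|G-PG\|\le\|G-\bar G\|+\|G\mathbb 1_U\|\to0 .$$
Combining this with Step 1,
$$\|PF-G\|\le1/B+o(1).\tag{7}$$

*Step 3: the information bound.* Consider the SCM with root nodes $Z_{t,l}=\varepsilon_{t,l}$ and one outcome node that is a child of all of them. Draw $\theta_1,\dots,\theta_m$ independently, and let action $i$ replace the outcome mechanism by $f_i=F_{\theta_i}/A$. Every such model is stable, and $AL_{i,I_C}=PF_{\theta_i}$. All of these models have the same graph and contexts.

Fix a procedure, and reveal $\varepsilon$ to it in each experiment. Given the past and the chosen pair $(i,j)$, the new $\varepsilon$ is independent of $(\theta_1,\dots,\theta_m)$. The outcome is then Gaussian with variance $\sigma^2$ and a mean bounded by $B/A$. Its Kullback–Leibler divergence from $\mathcal N(0,\sigma^2)$ is at most $c=B^2/(2A^2\sigma^2)$. By the chain rule, all the experiments together carry at most $cNm$ nats about $(\theta_1,\dots,\theta_m)$.

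Let $\hat\theta_i$ be $d^{k/2}$ times the coefficients of the function $A\hat L_{i,I_C}$ against the orthonormal products above. By Bessel's inequality and (F3),
$$\frac1m\sum_i\mathbb E\big\|A\hat L_{i,I_C}-G_{\theta_i}\big\|^2_{L^2(\mu^{\otimes kd})}\ge\frac1{md^k}\sum_i\mathbb E|\hat\theta_i-\theta_i|^2\ge e^{-2cN/d^k}\to1 .$$
By (7) and the triangle inequality, the risk averaged over our prior is at least $(1-1/B-o(1))^2/A^2$. The $o(1)$ term does not depend on the procedure. Let $n\to\infty$, and then let $B\to\infty$ and $A\downarrow\sqrt{kD_0}$. ∎

### A.4 Proof of Theorem 1

*Upper bounds.* Theorem 2 gives $\limsup\Delta(n,r)\le e_k$ whenever $r\gg(\log n)^k$. For $R$, take $a=\lfloor N/5\rfloor$, which respects the budget for large $n$. Choose $r'$ with $(\log n)^k\ll r'\ll a$. Theorem 3 with $\delta=(r'/a)^{1/4}$ bounds the worst-case risk of SI by $\Delta(n,r')+o(1)\le e_k+o(1)$.

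*The lower bound $C_{\mathrm P}/(k+1)$.* Fix $\eta>0$. By centering and scaling a function in $C_c^\infty(\mathbb R)$, choose a fixed $\varphi$ with mean 0, variance 1 and $\mathcal D(\varphi)\le(1+\eta)/C_{\mathrm P}$. Choose $d$ with $N^{1/(k+1)}\ll d\ll\log n$. Choose partitions with $\|\varphi-E_{\mathcal B}\varphi\|\to0$, refining them slowly enough that $d\operatorname{Ent}(\mathcal B)\ll\log n$. Lemma 10, with $k+1$ in place of $k$, gives
$$\liminf R(m,n,N)\ge\frac{C_{\mathrm P}}{(1+\eta)(k+1)}.$$
Now let $\eta\to0$.

*The lower bound $4/\nu^2$.* Suppose $\nu<\infty$. After a reflection, $\nu_+=\nu$. Fix a nonzero $\chi\in C_c^\infty((0,1))$ and $\ell>0$, and let $\psi(s)=e^{\nu s/2}\chi(s/\ell)$. Since $\int\chi\chi'=0$,
$$D_0:=\frac{\int\psi'^2e^{-\nu s}ds}{\int\psi^2e^{-\nu s}ds}=\frac{\nu^2}4+\frac{\int\chi'^2}{\ell^2\int\chi^2}.$$

Put $\rho=(\log n)^{-(k+1)}$ and $d=\lfloor(\log n)^{k+3/2}\rfloor$. Choose $T\to\infty$ with $e^{-V(T)}=\rho$. Because $V'\to\nu$, we have $e^{-V(T+s)}/\rho\to e^{-\nu s}$ uniformly on $[0,\ell]$. So $\psi(\cdot-T)$ has mean $O(\rho)$ and variance $(1+o(1))\rho\int\psi^2e^{-\nu s}ds$.

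Let $\varphi$ be its standardization. Then $\mathcal D(\varphi)\to D_0$ and $K=O(\rho^{-1/2})$. Thus
$$K^2(\log d)/d=O\big(\log\log n/\sqrt{\log n}\big)\to0.$$
Let $\mathcal B$ consist of $b=\lceil\log n\rceil$ equal subintervals of $[T,T+\ell]$ and of the complement, on which $\varphi$ is constant. Then $\|\varphi-E_{\mathcal B}\varphi\|^2=O(\rho K^2/b^2)\to0$, and
$$d\operatorname{Ent}(\mathcal B)=O\big(d\rho\log(b/\rho)\big)=O\big(\sqrt{\log n}\,\log\log n\big)\ll\log n .$$
Also $N\ll d$. Lemma 10, with 1 in place of $k$, gives $\liminf R(m,n,N)\ge1/D_0$. Letting $\ell\to\infty$ gives $4/\nu^2$.

*The lower bound on $\Delta$.* Given $r$, choose $N'$ with $r\ll N'\ll(\log n)^{k+1}$. Theorem 3 gives $R(n,n,N')\le\Delta(n,r)+o(1)$. We have just shown that the left side tends to $e_k$. ∎

### A.5 Proofs of Propositions 4 and 6

**Proof of Proposition 4.** For the moment, let $\mu$ be any log-concave law. Take $n$ root nodes and $I_C=\arg\max_j\varepsilon_j$, so that the contexts are equally likely. For signs $s_{ij}\in\{\pm1\}$, set
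$$f_i(x)=\frac1{\sqrt2}\sum_js_{ij}\Big(x_j-\max_{l\ne j}x_l\Big)_+ .$$
This function is continuous and piecewise linear with gradients of norm one, so it is 1-Lipschitz. By symmetry, $L_{ij}=s_{ij}\gamma_n/\sqrt2$, where $\gamma_n$ is the expected gap between the two largest noise variables.

Choose the signs independently and uniformly. An experiment at $(i,j)$ involves no sign other than $s_{ij}$, so the signs at untested pairs remain uniform given the data. If $N\le n/2$, at least half of the pairs are untested. Hence
$$R(m,n,N)\ge\gamma_n^2/4.\tag{8}$$

For the rank bound, use all $2^n$ sign vectors as rows. After centering, their second-moment matrix is $I-\mathbf 1\mathbf 1^\top/n$. So, for $r+1\le n/2$,
$$\Delta_r(\mathbf L)=\frac{\gamma_n^2(n-1-r)}{2n}\ge\frac{\gamma_n^2}4 .$$

Given the second largest value $M$, the largest has law $\mu(\cdot\mid(M,\infty))$. If $\nu<\infty$, we may assume that $\nu_+=\nu$. Convexity then gives $V(x+s)\le V(x)+\nu s$ for $s\ge0$. So the gap exceeds $s$ with conditional probability at least $e^{-\nu s}$, and $\gamma_n\ge1/\nu$. ∎

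**Proof of Proposition 6.** (a) Apply Lemma 7 to the polynomials of degree at most $k$, using (F2) with $b=1$ and $s=2\log n/k\ge2$. This gives $\|Qg\|^2\le T_k\|g\|^2/(r+1)$ for all such $g$, which proves the claim about polynomials.

For 1-Lipschitz $f$, write $f-\mathbb Ef=g+h$, where $g$ contains the Hermite degrees $1,\dots,k$. The Hermite expansion of $\mathbb E|\nabla f|^2$ gives $\|g\|^2+(k+1)\|h\|^2\le1$. By Cauchy–Schwarz,
$$\|Q(g+h)\|^2\le\Big(\sqrt{\tfrac{T_k}{r+1}}\,\|g\|+\|h\|\Big)^2\le\frac{T_k}{r+1}+\frac1{k+1}.$$

(b) Take $r=\lceil T_k/\delta\rceil\le2a\delta^4$. Then $T_k/(r+1)\le\delta$ and $r/(a\delta^3)\le2\delta$. Combine part (a) with Theorem 3.

(c) Take $k=\lfloor c\log n\rfloor$, with $c=c(\beta)\in(0,1)$ so small that $T_k\le(2e/c)^{c\log n}\le n^{\beta/2}$. Part (b), with $a=\lfloor n^\beta/5\rfloor$, gives error $O(1/\log n)$.

For the lower bound we use (8). The Gaussian hazard rate at $u$ is at most $u_++1$. Given $M$, the gap therefore exceeds $1/(M_++2)$ with probability at least $1/e$. Since $\mathbb EM_+=O(\sqrt{\log n})$, Jensen's inequality gives $\gamma_n\ge c'/\sqrt{\log n}$ for a universal $c'>0$. ∎
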